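# Recovering Graphs from Closed-Walk Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks are often supplied with the numbers of closed walks of each length at each node. We ask whether the edges can be computed efficiently from these features. In the worst case they are not even determined. We give a deterministic polynomial-time algorithm that, with high probability, recovers every edge of a graph obtained from an arbitrary one by flipping each pair with a small constant probability. For almost all pairs of nodes, the two encodings alone suffice to decide adjacency. We also show that the encodings of a constant number of random nodes determine the whole graph up to isomorphism, with probability close to one. None of the results relies on an unproved hypothesis.

## 1 Introduction

Structural encodings describe a graph to a learning algorithm by attaching a feature vector to each node. For a simple graph $G$ on $[n]$ with adjacency matrix $A$, the *closed-walk encoding* of length $K$ assigns to node $i$ the vector
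$$c_i=\big((A)_{ii},(A^2)_{ii},\dots,(A^K)_{ii}\big). \tag{1}$$
These features are used to strengthen message passing networks [YGYL21, PBA26], and a degree-normalized version is a standard input to graph transformers [RGD+22]. They do not depend on how the other nodes are named. In exchange, they omit every off-diagonal entry of every power of $A$. We study whether the omitted entries can be computed from the retained ones.

The question has a spectral form. If $E_\lambda$ is the orthogonal projection onto the $\lambda$-eigenspace of $A$, then
$$(A^k)_{ii}=\sum_\lambda \lambda^k\,\|E_\lambda e_i\|_2^2 . \tag{2}$$
For $K\ge n$, the encodings are thus equivalent to the eigenvalues together with the leverage scores $\|E_\lambda e_i\|_2^2$ of the eigenspaces. The square roots of these scores are called the *angles* of the graph. Two applications motivate the problem.

**Example 1 (Link prediction).** A common architecture scores a pair $(i,j)$ by a function of two node representations. With structural representations it fails on some graphs, because symmetric nodes receive equal features [SR20]. This is one reason for using more expensive pairwise encodings [BWM+24]. One would like to know whether the obstruction persists on graphs with no special structure.

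**Example 2 (Releasing spectral features).** When the eigenvalues are simple, the leverage scores are the squared entries of the eigenvectors. Sign-invariant networks can compute such features [LRZ+23]. A party who sees them and wants the edges must restore about $n^2$ signs, so the features could hide the graph computationally even when they determine it. Inversion of other embeddings is studied in [CMST21].

Worst-case recovery is impossible, since strongly regular graphs with the same parameters have identical encodings. We therefore fix $\epsilon\in(0,1/2]$ and call $G$ *$\epsilon$-smoothed* if its edges are independent and
$$\epsilon\le \Pr\{A_{ij}=1\}\le 1-\epsilon\qquad\text{for all } i<j.$$
The probabilities are otherwise arbitrary and unknown. The model includes the uniformly random graph, block models with probabilities in this range, and any fixed graph whose pairs are flipped independently with probability $\epsilon$. The target is the realized graph.

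The problem of constructing a graph from its eigenvalues and angles goes back to Cvetković [Cve88], who treated trees. For general graphs there are necessary conditions for adjacency [CRS97] and search heuristics [CCR14]. More recent work studies the distinguishing power of these and related invariants [AFKV24, LGZ+26]. Reconstruction is easier from other data. Counts of *all* walks leaving each node yield almost every graph by linear algebra [OT16, LS22], and pairwise visit statistics can be fitted numerically [IT26]. To our knowledge, no polynomial-time inversion of (1) has been proved unconditionally, even for the uniformly random graph.

The closest earlier idea is due to Tutte [Tut79]; see also [GM81]. If the characteristic polynomial of $A$ is irreducible, then Jacobi's determinant identity determines each off-diagonal entry of the resolvent, up to sign, from the diagonal entries. Irreducibility is conjectured to be typical. For random symmetric sign matrices, Ferber, Jain, Sah and Sawhney [FJSS23] proved it under the extended Riemann hypothesis, following Eberhard [Ebe22].

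### 1.1 Our contributions

First, we give a polynomial-time decoder that turns the encodings of two nodes into all walk counts between them. It never errs, and on a smoothed graph it abstains on a vanishing fraction of pairs. Second, we use it to recover a smoothed graph exactly from encodings of length $n$. Third, we show that the encodings of $r$ random nodes determine the graph up to isomorphism, with limiting failure probability exponentially small in $r$.

We do not prove irreducibility. We show instead that the characteristic polynomial has $o(\log n)$ irreducible factors, so that their signs can be enumerated, and that an integrality test rejects the wrong signs. Section 2 states the results and Section 3 proves them.

**Notation.** We write $e_i$ for a standard basis vector, $M_{IJ}$ for a submatrix, and $\mathsf e(t)=\exp(2\pi\sqrt{-1}\,t)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the edge probabilities for fixed $\epsilon$. Constants may depend on $\epsilon$.

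## 2 Main results

We treat in turn a single pair of nodes, the whole graph, and identification from a few nodes.

### 2.1 Decoding a pair of nodes

Let $\chi(x)=\det(xI-A)$, and let $\chi_{ij}(x)$ be the $(i,j)$ entry of the adjugate of $xI-A$. Then
$$\frac{\chi_{ij}(x)}{\chi(x)}=\sum_{k\ge0}(A^k)_{ij}\,x^{-k-1}. \tag{3}$$
The integer polynomial $\chi_{ij}$ has degree less than $n$, and it is zero or has a positive leading coefficient. Together with $\chi$, it gives all walk counts from $i$ to $j$, including $A_{ij}$. If $\chi$ is squarefree, the adjugate is symmetric of rank one at each root, so
$$\chi_{ik}\,\chi_{jk}\equiv\chi_{ij}\,\chi_{kk}\pmod\chi\qquad\text{for all } i,j,k. \tag{4}$$
In particular, $\chi_{ij}^2\equiv\chi_{ii}\chi_{jj}$.

The IntRoot algorithm receives $c_i$, $c_j$ and the pooled encoding $\sum_v c_v$, all of length $K=n$.

1. Compute $\chi$ from the pooled encoding by Newton's identities, and compute $\chi_{ii},\chi_{jj}$ from (3). Factor $\chi=f_1\cdots f_m$ over $\mathbb Q$. Abstain if a factor is repeated or if $2^m>n$.
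2. Find the square roots of $\chi_{ii}\chi_{jj}$ in each field $\mathbb Q[x]/(f_l)$. Combine them by the Chinese remainder theorem into at most $2^m$ polynomials of degree less than $n$.
3. Keep the polynomials with integer coefficients. If they agree up to sign, return the one that is zero or has a positive leading coefficient. Otherwise abstain.

**Theorem 1.** *IntRoot runs in deterministic polynomial time, and on every graph it either abstains or returns $\chi_{ij}$. If $G$ is $\epsilon$-smoothed, then w.h.p. every node $j$ has at most $n^{0.99}$ partners $i$ on which IntRoot abstains.*

The pooled encoding can be dropped if the length is doubled.

**Corollary 1.** *There is a polynomial-time algorithm that receives only $c_i$ and $c_j$, of length $K=2n$, and on every graph either abstains or returns $\chi$ and $\chi_{ij}$. If $G$ is $\epsilon$-smoothed, then w.h.p. it abstains on $o(n^2)$ pairs.*

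In the setting of Example 1, a single efficiently computable score therefore decides almost all links. The same score works for every smoothed model.

### 2.2 Exact recovery in polynomial time

The remaining pairs can be decoded through a third node by means of (4).

**Theorem 2.** *There is a deterministic polynomial-time algorithm that receives $c_1,\dots,c_n$, of length $K=n$, and on every graph either abstains or returns $A$. If $G$ is $\epsilon$-smoothed, it returns $A$ w.h.p.*

*Conversely, if $K\le\frac12\sqrt{\epsilon n/\log n}$, then every function of the encodings equals $A$ with probability $o(1)$.*

Since the algorithm never errs, any output also certifies that no other graph has the same encodings. By (2) and rounding, it is enough to know the eigenvalues and leverage scores to $O(n\log n)$ bits. At this precision, the features of Example 2 reveal the graph to an efficient observer.

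### 2.3 Identification from a few nodes

If computation is unrestricted, almost all of the encodings are redundant.

**Theorem 3.** *There are constants $C,c>0$ with the following property. Fix $r\ge2$, let $G$ be $\epsilon$-smoothed, and let $J$ be an independent, uniformly random set of $r$ nodes. With probability at least $1-Ce^{-cr}-o(1)$, every graph on $[n]$ with the same encodings $(c_i)_{i\in J}$ of length $2n$ is isomorphic to $G$.*

The polynomial $\chi_{ii}$ is the characteristic polynomial of $G-i$. Hence $G$ is determined by its spectrum and the spectra of $r$ node-deleted subgraphs. This is a spectral counterpart of Bollobás's theorem that three node-deleted subgraphs determine almost every graph [Bol90]. The conjecture that the spectrum alone determines almost every graph [vDH03] would correspond to $r=0$.

## 3 Proofs

Throughout, $n$ is large and $s=\lceil n^{0.98}\rceil$. A random vector $a\in\{0,1\}^N$ is *balanced* if its coordinates are independent with means in $[\epsilon,1-\epsilon]$. Over any field, an affine subspace $W$ of codimension $k$ expresses $k$ coordinates in terms of the others. This gives Odlyzko's bound [Odl88]
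$$\Pr\{a\in W\}\le(1-\epsilon)^k. \tag{5}$$
Let $|w|$ denote the Euclidean distance from $w$ to $\mathbb Z^N$. The squared modulus of $1-q+q\,\mathsf e(t)$ is $1-4q(1-q)\sin^2\pi t$, and so
$$\big|\mathbb E\,\mathsf e(\langle a,w\rangle)\big|\le \exp(-4\epsilon|w|^2). \tag{6}$$

### 3.1 Proof of Theorem 1

Polynomials over $\mathbb Q$ and over number fields can be factored in deterministic time polynomial in the degrees and bit lengths [LLL82, Lan85]. This gives the running time. By (4), $\chi_{ij}$ always survives step 3, so the algorithm never errs.

To bound the abstentions we use three lemmas, proved below. For $S\subseteq[n]$, let $\Lambda_S$ be the subgroup of $\mathbb Z^n$ generated by $\{A^ke_i: i\in S,\ k\ge0\}$.

**Lemma 1.** *W.h.p., $\chi$ is squarefree, has $m=o(\log n)$ irreducible factors, and is coprime to $\chi_{kk}$ for all but $o(n)$ nodes $k$.*

**Lemma 2.** *W.h.p., $\Lambda_S$ has index at most $n^{1/10}$ in $\mathbb Z^n$ for every $S$ with $|S|\ge s$.*

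**Lemma 3.** *W.h.p., there are no nonzero $v,v'\in\mathbb Z^n$ with $\|v\|_2^2,\|v'\|_2^2\le n^{1/4}$ such that $v^\top A^kv'=0$ for all $k\ge0$.*

Assume all three conclusions. Each candidate in step 2 is congruent modulo $\chi$ to $\sigma\chi_{ij}$, where $\sigma\in\mathbb Q[x]$ is congruent to $\pm1$ modulo each $f_l$. The matrix $Q=\sigma(A)$ is symmetric, commutes with $A$, and satisfies $Q^2=I$. Comparing values at the $n$ roots of $\chi$ shows that the candidate is
$$h=e_i^\top\operatorname{adj}(xI-A)\,Qe_j,\qquad\text{so that}\qquad \frac h\chi=\sum_{k\ge0}\langle A^ke_i,Qe_j\rangle\,x^{-k-1}.$$

Fix $j$ and $\sigma$, and let $S$ be the set of $i$ for which $h\in\mathbb Z[x]$ and $h\ne\pm\chi_{ij}$. Suppose that $|S|\ge s$. Then the unit vector $w=Qe_j$ differs from $\pm e_j$. Since $\chi$ is monic, $w$ has an integer inner product with every element of $\Lambda_S$. Let $q\le n^{1/10}$ be the index of $\Lambda_S$. Then $q\mathbb Z^n\subseteq\Lambda_S$, so $qw\in\mathbb Z^n$.

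The vectors $v=q(e_j+w)$ and $v'=q(e_j-w)$ are nonzero and integral, with squared norms at most $4n^{1/5}$. They satisfy $Qv=v$ and $Qv'=-v'$. Hence $v^\top A^kv'=0$ for all $k$, contradicting Lemma 3.

Thus $|S|<s$ for each $\sigma$, and node $j$ has at most $2^ms\le n^{0.99}$ abstentions. ∎

#### 3.1.1 Anti-concentration tools

For an integer matrix $B$, let $\mu_p(B)$ be the largest dimension of an eigenspace of $B$ over $\overline{\mathbb F}_p$. Call a principal submatrix $B$ of $A$, of order $N\ge n-s$, *typical* if the following hold for every prime $p$.

- **(T1)** If $1\le|U|\le\sqrt n$, then $B_{U^cU}$ has full column rank modulo $p$.
- **(T2)** $\mu_p(B)\le n^{0.6}$.
- **(T3)** If $p\le n$ and $I,J$ are disjoint with $|I|=|J|\ge n^{0.6}$, then $B_{IJ}$ has rank at least $|I|/2$ modulo $p$.

**Lemma 4.** *W.h.p., every principal submatrix of $A$ of order at least $n-s$ is typical.*

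In the next two lemmas, $B$ is a fixed typical matrix and $a$ is balanced.

**Lemma 5.** *Let $1\le L\le n^{1/20}$. If a subgroup $\Lambda\subseteq\mathbb Z^N$ has finite index greater than $L^2$ and $B\Lambda\subseteq\Lambda$, then $\Pr\{a\in\Lambda\}\le2/L$.*

**Lemma 6.** *Fix distinct odd primes $p_1,\dots,p_r$. There is $c>0$, depending on them and on $\epsilon$, with the following property. For each $l$, let $g_l\in\mathbb F_{p_l}[x]$ be monic and coprime to $\det(xI-B)$, with $\mu_{p_l}(B)\deg g_l\le cn$. Put $R_l=\mathbb F_{p_l}[x]/(g_l)$ and let $b_l,b_l'\in R_l^N$. Then the tuple with entries*
$$y_l=a^\top(xI-B)^{-1}a-\langle b_l,a\rangle\langle b_l',a\rangle\in R_l$$
*takes each value with probability within $e^{-cn}$ of $\prod_l|R_l|^{-1}$.*

These lemmas are proved in Section 3.1.5. When we apply them, every bad event is understood to be intersected with the event of Lemma 4. Typicality of a submatrix depends only on that submatrix, so this convention is compatible with conditioning on it.

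#### 3.1.2 Proof of Lemma 1

We expose one node at a time, as in [CTV06], and then compare factorizations modulo several primes, as in [BK20].

Let $A_t$ be the leading $t\times t$ submatrix, let $\phi_t$ be its characteristic polynomial, and let $a_t$ be the column that borders it in $A_{t+1}$. Then
$$\phi_{t+1}=\phi_t\cdot\big(x-a_t^\top(xI-A_t)^{-1}a_t\big). \tag{7}$$

A maximal ideal of $\mathbb Z[x]$ has the form $\mathfrak m=(p,f)$, with $f$ irreducible of some degree $k$ modulo $p$. Its *norm* is $q=p^k$. Let $\theta\in\overline{\mathbb F}_p$ be a root of $f$, and let $\nu_t$ be the corank of $\theta I-A_t$. Then $\nu_t\ge1$ exactly when $\phi_t\in\mathfrak m$, and always $\nu_{t+1}\le\nu_t+1$.

Say that step $t$ *stalls* if $\nu_t\ge1$ and $a_t$ is orthogonal to $\ker f(A_t)\subseteq\mathbb F_p^t$. This kernel has dimension $k\nu_t$, and over $\overline{\mathbb F}_p$ it is the sum of the conjugates of the $\theta$-eigenspace. If $\nu_t\ge1$ and the step does not stall, then $a_t$ lies outside the column space of $\theta I-A_t$. The rank then rises by two, so $\nu_{t+1}=\nu_t-1$.

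By (5) and Lemma 5, the conditional probability of a stall is at most
$$\min\big\{(1-\epsilon)^{k\nu_t},\ 2\max(q^{-1/3},n^{-1/20})\big\}. \tag{8}$$
Starting from $\nu_t=u\ge1$, the corank can stay positive for $j$ further steps only if at least $(j+1-u)/2$ of them stall. If $\rho\le1$ bounds (8), this has probability at most
$$2^j\rho^{(j+1-u)/2}. \tag{9}$$
We say that $\mathfrak m$ is *born* at time $t$ if $\nu_{t-1}=0$ and $\nu_t=1$.

**Coprimality.** Fix a prime $p$ with $2p^{-1/3}\le1/16$, and put $\rho_k=\min\{(1-\epsilon)^k,2p^{-1/3}\}$. Let $t\in\{n-1,n\}$, and suppose that $\phi_{t-1}$ and $\phi_t$ share an irreducible factor $f$ modulo $p$.

One possibility is that its corank has been positive since time $n-s$. There are at most $n$ candidates at that time. By (T2) and (9), this case has probability at most $n2^s16^{-s/3}=o(1)$.

Otherwise $(p,f)$ was born at time $t-j$ for some $j\ge1$ and then survived $j$ steps. By (7), (T2) and Lemma 6, the expected number of births of degree $k\le\log^2n$ at a given time is at most $p^k(p^{-k}+e^{-cn})\le2$. There are at most $n$ births of larger degree at each time, and for these $\rho_k\le(1-\epsilon)^{\log^2n}$. Hence
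$$\Pr\{\phi_{t-1},\phi_t\text{ are not coprime mod }p\}\le2\sum_{k,j\ge1}(2\sqrt{\rho_k})^j+o(1)\le\delta(p)+o(1), \tag{10}$$
where $\delta(p)=8\sum_k\sqrt{\rho_k}$. By dominated convergence, $\delta(p)\to0$ as $p\to\infty$.

A common factor over $\mathbb Q$ persists modulo every prime. So $\chi=\phi_n$ and $\chi_{nn}=\phi_{n-1}$ are coprime w.h.p. This makes $\chi$ squarefree, because the adjugate vanishes at a repeated eigenvalue. Any node can be placed last, so Markov's inequality gives the claim about $\chi_{kk}$.

**Number of factors.** Fix large primes $p_1,\dots,p_r$. Condition on a typical $B=A_{n-1}$ for which $\phi_{n-2}$ and $\phi_{n-1}$ are coprime modulo every $p_l$. Then $\mu_{p_l}(B)=1$. Let $\mathcal E$ be the event that $\phi_{n-1}$ and $\chi$ are also coprime modulo every $p_l$.

For $1\le d\le D:=n/\sqrt{\log n}$, let $\mathcal F_l$ be the set of monic irreducibles over $\mathbb F_{p_l}$ of degree at most $d$ that do not divide $\phi_{n-1}$. Define
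$$Z_l=\sum_{f\in\mathcal F_l}\deg f\cdot\mathbf 1\{f\mid\chi\},\qquad Y_l=\sum_{f\in\mathcal F_l}\sum_{j=2}^n\deg f\cdot\mathbf 1\{f^j\mid\chi\}.$$
Let $m_d$ count the irreducible factors of $\chi$ over $\mathbb Q$ with degree in $(d/2,d]$. On $\mathcal E$, reducing their product modulo $p_l$ gives
$$m_d\,d/2\le Z_l+Y_l\qquad\text{for every } l. \tag{11}$$

There are at most $p^k/k$ monic irreducibles of degree $k$ over $\mathbb F_p$. The sums above have $e^{o(n)}$ terms, so the errors from Lemma 6 are negligible. A power $f^j$ of degree above $cn$ has a divisor of degree in $[cn/2,cn]$, so it divides $\chi$ with exponentially small probability. It follows that
$$\mathbb EZ_l\le d+o(1),\qquad \mathbb EY_l\le\sum_{k\ge1}(p_l^k-1)^{-1}+o(1)\le1.$$
In particular, $\mathbb E[m_d\mathbf 1_{\mathcal E}]\le5$.

Now let $d\ge\log^2n$. Expand any fixed joint moment of $(Z_l/d)_{l\le r}$ and apply Lemma 6 to its $e^{o(n)}$ terms. The result differs by $o(1)$ from the same moment in a model where the events $f\mid\chi$ are all independent, with probabilities $p_l^{-\deg f}$.

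For $2\log n\le k\le d$, the set $\mathcal F_l$ has $(1-o(1))p_l^k/k$ elements of degree $k$. In the independent model, the $j$th cumulant of $Z_l/d$ therefore tends to $\int_0^1z^{j-1}dz=1/j$. These are the cumulants of the Dickman law. That law is determined by its moments and has constant density $e^{-\gamma}>1/2$ on $(0,1]$, where $\gamma$ is Euler's constant [ABT03].

The variables $Z_l/d$ thus converge jointly to independent Dickman variables, along every sequence of admissible $B$ and $d$. Hence, uniformly,
$$\Pr\Big\{\min_l(Z_l+Y_l)\ge d/2\Big\}\le\Pr\Big\{\min_lZ_l\ge d/4\Big\}+\frac{4r}{d}\le(7/8)^r+o(1).$$
Also $\mathbb E(Z_1/d)^2\to3/2$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E[m_d\mathbf 1_{\mathcal E}]\le3(7/8)^{r/2}+o(1).$$

Sum over powers of two $d\le D$. The values below $\log^2n$ contribute $O(\log\log n)$, and at most $2\sqrt{\log n}$ factors have degree above $D/2$. Together with (10), this gives, for every $\eta>0$,
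$$\Pr\{m>\eta\log_2n\}\le2\sum_l\delta(p_l)+3(7/8)^{r/2}/\eta+o(1).$$
Choosing first $r$ and then the primes large makes the right side arbitrarily small. ∎

#### 3.1.3 Proof of Lemma 2

We use half of the randomness to restrict the relevant primes to a short list, and the other half to eliminate them. This adapts a device of Nguyen and Wood [NW22]. For the view of walk lattices as $\mathbb Z[x]$-modules, see also [VW25].

It suffices to treat $|S|=s$. Put $T=S^c$ and $L=n^{1/20}$. Condition on a typical $B=A_{TT}$, and let $x$ act on $M=\mathbb Z^T$ by $B$. The columns of $A_{TS}$ are independent and balanced. The quotient of $M$ by the submodule they generate is isomorphic to $\mathbb Z^n/\Lambda_S$.

**A fixed ideal.** Let $\mathfrak a$ be a product of at most $\ell=\lceil\log_2n\rceil$ maximal ideals. For each maximal $\mathfrak m$, (T2) bounds the dimension of $M/\mathfrak mM$ over the residue field by $n^{0.6}$. Since $\mathfrak m^i$ has $i+1$ generators, $\mathfrak m^iM/\mathfrak m^{i+1}M$ has dimension at most $(i+1)n^{0.6}$. By the Chinese remainder theorem, the finite module $M/\mathfrak aM$ has length at most $\ell^2n^{0.6}$.

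Start from the submodule $\mathfrak aM$ and adjoin $u=\lfloor s/2\rfloor$ of the columns, one at a time. At most $\ell^2n^{0.6}$ of them enlarge it. While the index exceeds $L^2$, each column fails to enlarge it with probability at most $2/L$, by Lemma 5. So the final index exceeds $L^2$ with probability at most
$$2^u(2/L)^{u-\ell^2n^{0.6}}=n^{-(1/40-o(1))s}. \tag{12}$$

**Choosing the ideals.** Let $M_1$ be the quotient of $M$ by the submodule generated by the first $u$ columns. Fix a prime $p_*>L^2$. If $M_1$ is infinite, then $M_1/p_*M_1\ne0$. So $M_1$ has a simple quotient $\mathbb Z[x]/\mathfrak m$ of size at least $p_*$, where $\mathfrak m$ contains $p_*$ and $\det(xI-B)$. There are at most $n$ such ideals, and (12) applies to each.

Otherwise, condition on the first $u$ columns. The submodule they generate is spanned over $\mathbb Z$ by vectors of norm at most $n^n$, so Hadamard's inequality gives $|M_1|\le n^{n^2}$. Hence at most $n^3$ maximal ideals annihilate a composition factor of $M_1$.

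The module $\mathbb Z^n/\Lambda_S$ is a quotient of $M_1$. If its size exceeds $L^2$, then truncating a composition series gives a further quotient of size above $L^2$ and length at most $\ell$. That quotient is annihilated by a product $\mathfrak a$ of at most $\ell$ ideals from our list. So the event in (12) occurs for this $\mathfrak a$ and the next $u$ columns.

There are $n^{O(\log n)}$ such products, and $\binom ns\le n^{(1/50+o(1))s}$ sets $S$. Since $1/50<1/40$, a union bound finishes the proof. ∎

#### 3.1.4 Proof of Lemma 3

After dividing by common factors, we may assume that $v$ and $v'$ are nonzero modulo 3. Fix such a pair, and order the nodes so that the last $s$ avoid both supports. Over $\mathbb F_3(x)$, put $H_t=(xI-A_t)^{-1}$ and $\psi_t=v^\top H_tv'$ for $t\ge n-s$. It suffices to show that $\psi_n\ne0$. Block inversion gives
$$\psi_{t+1}=\psi_t+\frac{(v^\top H_ta_t)(v'^\top H_ta_t)}{x-a_t^\top H_ta_t}.$$

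Suppose first that $\psi_t=0$. Expanding in $1/x$ shows that $\psi_{t+1}\ne0$ whenever $\langle v,a_t\rangle\langle v',a_t\rangle\ne0$. This quadratic function of $a_t$ is nonzero at some $e_i$ or $e_i+e_j$, so its multilinear form on the cube is nonzero. Conditioning on all variables outside a monomial of top degree shows that it is nonzero with probability at least $\epsilon^2$.

Suppose next that $\psi_t\ne0$. Choose an irreducible $g$ of degree $d=\lfloor n^{1/3}\rfloor$ that divides neither $\phi_t$ nor $\phi_t\psi_t$. If $\psi_{t+1}=0$, then
$$a_t^\top H_ta_t-\psi_t^{-1}(v^\top H_ta_t)(v'^\top H_ta_t)\equiv x\pmod g.$$
By (T2) and Lemma 6, this has probability at most $2\cdot3^{-d}$.

Therefore $\Pr\{\psi_n=0\}\le(1-\epsilon^2)^s+2n3^{-d}$. Both vectors have $\ell_1$ norm at most $n^{1/4}$, so there are at most $(2n+1)^{2n^{1/4}}$ pairs. The union bound tends to zero. ∎

#### 3.1.5 Proofs of the anti-concentration tools

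**Proof of Lemma 4.** For (T1), fix the submatrix, a set $U$ of size $u\le\sqrt n$, and a prime. If the rank is below $u$, then some $u-1$ rows span all the others. By (5), this has probability at most $n^u(1-\epsilon)^{n/2}$. Maximal minors are at most $u!$ in absolute value, so a rank deficiency modulo a prime above $u!$ implies one modulo 2. There are thus only $e^{o(n)}$ choices of submatrix, set and prime to consider.

For (T3), the same argument bounds the failure probability for a $u\times u$ block by $2^u(1-\epsilon)^{u^2/4}$. There are at most $n4^n$ choices of $(p,I,J)$, and $u\ge n^{0.6}$.

For (T2), suppose that $\theta I-B$ has corank at least $u=\lceil n^{0.6}\rceil$ over $\overline{\mathbb F}_p$. Let $V$ index a basis of its rows. By symmetry, the principal block on $V$ is invertible and its Schur complement vanishes. Choose a set $U$ of $u$ other indices of $B$. For distinct $i,j\in U$,
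$$A_{ij}=0\iff g_{ij}(\theta)=0,\qquad\text{where } g_{ij}(x)=A_{iV}\operatorname{adj}(xI-A_{VV})A_{Vj}\in\mathbb Z[x].$$
For fixed $U$ and $V$, these polynomials are independent of $A_{UU}$.

We claim that they have only $n^{O(1)}$ zero patterns as $(p,\theta)$ varies. The nonzero $g_{ij}$ have $n^{O(1)}$ irreducible factors in $\mathbb Z[x]$, counting rational primes, and each factor has polynomial bit length. A pattern is determined by which factors vanish. Patterns with at most one vanishing factor number $n^{O(1)}$. If two distinct factors vanish, then $p$ divides their nonzero resultant, and $\theta$ is a root of one that is nonconstant and hence primitive. This leaves $n^{O(1)}$ pairs $(p,\theta)$, proving the claim.

The failure probability for (T2) is therefore at most $4^nn^{O(1)}(1-\epsilon)^{\binom u2}=o(1)$. ∎

**Proof of Lemma 5.** We use the level-set method of Halász [Hal77]. Let $\mathcal H\subseteq(\mathbb R/\mathbb Z)^N$ be the annihilator of $\Lambda$. It is a finite $B$-invariant group with $|\mathcal H|>L^2$. Put $\tau=(\log L)/(4\epsilon)$ and $V=\{w\in\mathcal H:|w|^2\le\tau\}$. By Fourier inversion and (6),
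$$\Pr\{a\in\Lambda\}\le|V|/|\mathcal H|+1/L.$$

Suppose that $|V|>|\mathcal H|/L$, and let $\mathcal K$ be the group generated by $V$. Along a shortest path in its Cayley graph, the translates of $V$ by every third vertex are disjoint. So each element of $\mathcal K$ is a sum of at most $3L$ elements of $V$, and $|w|^2\le9L^2\tau$ on $\mathcal K$.

Let $U$ be the set of coordinates that do not vanish identically on $\mathcal K$. For uniform $w\in\mathcal K$ and $i\in U$, we have $\mathbb E\cos2\pi w_i=0$, which forces $\mathbb E|w_i|^2\ge1/(2\pi^2)$. Hence $|U|\le180L^2\tau\le\sqrt n$.

Since $|\mathcal K|>L>|\mathcal H/\mathcal K|$, the map $w\mapsto Bw$ from $\mathcal K$ to $\mathcal H/\mathcal K$ has an element of some prime order $p$ in its kernel. Write it as $z/p$. Modulo $p$, the vector $z$ is nonzero, and both $z$ and $Bz$ are supported on $U$. This contradicts (T1). ∎

**Proof of Lemma 6.** By Fourier inversion, it suffices to show that every nontrivial character of $(y_l)_l$ has exponentially small mean. Such a character has the form $\mathsf e(\sum_l\lambda_l(y_l)/p_l)$, with linear functionals $\lambda_l:R_l\to\mathbb F_{p_l}$. Fix an index with $\lambda_l\ne0$, drop it from the notation, and put $d=\deg g$.

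*The quadratic form.* Define
$$h(z)=\lambda\Big(\frac{g(x)-g(z)}{x-z}\Big)\in\mathbb F_p[z].$$
The coefficients of $1,z,\dots,z^{d-1}$ in the fraction form a basis of $R$. So $h$ is nonzero and has degree less than $d$. Multiplying the fraction by $x-z$ and substituting $z=B$ gives $-g(B)$ over $R$. Hence
$$M:=\lambda\big((xI-B)^{-1}\big)=-g(B)^{-1}h(B).$$
Thus $\lambda(y)=a^\top(M+M')a$, where $M'$ is symmetric of rank at most $2d$.

*An off-diagonal block of large rank.* Choose disjoint sets $I_0,J_0$ of the largest common size $t$ such that $M_{I_0J_0}$ is invertible. We claim that $t\ge N/(100p)$. Suppose not.

By maximality, $M_{ij}=M_{iJ_0}M_{I_0J_0}^{-1}M_{I_0j}$ for all distinct $i,j\notin I_0\cup J_0$. So $M$ differs from a diagonal matrix $\Delta$ by a matrix of rank at most $5t$. Since $M$ commutes with $B$, the commutator $\Delta B-B\Delta$ has rank at most $10t$.

Let $\kappa$ be the most frequent diagonal entry of $\Delta$, taken on a set $U$ with $|U|\ge N/p$. The $(U,U^c)$ block of the commutator is $B_{UU^c}$ with its columns scaled by nonzero numbers. So (T3) forces $|U^c|<N/(4p)$, and $M-\kappa I$ has rank less than $N/2$.

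On the other hand, $M-\kappa I=-g(B)^{-1}(h+\kappa g)(B)$, and $h+\kappa g$ is nonzero of degree at most $d$. Its kernel therefore has dimension at most $d\,\mu_p(B)\le cn$. For small $c$ this is a contradiction, and the claim follows.

*Decoupling.* For small $c$, the matrix $M+M'$ now has an invertible block on disjoint sets $I,J$ of size $t'\ge t-2d\ge N/(200p)$. Write the full character as $\mathsf e(a^\top\Theta a)$, where $\Theta$ is symmetric with entries in $P^{-1}\mathbb Z$ and $P=\prod_lp_l$.

Condition on the coordinates outside $I\cup J$, and let $a_I'$ be an independent copy of $a_I$. The Cauchy–Schwarz inequality and (6) give
$$|\mathbb E\,\mathsf e(a^\top\Theta a)|^2\le\mathbb E_{a_I,a_I'}\big|\mathbb E_{a_J}\mathsf e\big(2(a_I-a_I')^\top\Theta_{IJ}a_J\big)\big|\le\mathbb E\,\beta^{W}.$$
Here $\beta=\exp(-4\epsilon/P^2)$, and $W$ counts the nonzero entries modulo $p$ of $(a_I-a_I')^\top(M+M')_{IJ}$. Write $\beta^W$ as a product of factors $\beta+(1-\beta)\mathbf 1\{\text{entry}=0\}$, expand, and apply (5). This gives $\mathbb E\beta^W\le(1-\epsilon(1-\beta))^{t'}$, which is exponentially small. ∎

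### 3.2 Proofs of Corollary 1 and Theorem 2

A proper rational function with denominator of degree at most $n$ can be computed in lowest terms, by linear algebra, from the first $2n$ coefficients of its expansion at infinity. So $c_i$ yields $\chi_{ii}/\chi$ in lowest terms. If the denominator has degree $n$, it equals $\chi$, and we run IntRoot with it. Otherwise we abstain. By Lemma 1, the latter happens w.h.p. for only $o(n)$ nodes $i$. Together with Theorem 1, this proves Corollary 1.

For Theorem 2, run IntRoot on all pairs. For each undecided pair $(i,j)$, look for a node $k$ such that $(i,k)$ and $(j,k)$ were decided and $\chi_{kk}$ is coprime to $\chi$. Abstain if there is none. Otherwise (4) identifies $\chi_{ij}$ as the remainder of $\chi_{ik}\chi_{jk}\chi_{kk}^{-1}$ modulo $\chi$. By Theorem 1 and Lemma 1, w.h.p. only $o(n)$ nodes $k$ are unsuitable for any given pair, so every pair is recovered.

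For the converse, the encodings of length $K$ take at most $n^{nK^2}$ joint values, and each graph has probability at most $(1-\epsilon)^{\binom n2}$. The success probability is at most the product of these two numbers. This tends to zero when $K^2\le\epsilon n/(4\log n)$. ∎

### 3.3 Proof of Theorem 3

We need a version of (10) that holds at all primes simultaneously.

**Lemma 7.** *For fixed $r$, the polynomials $\phi_{n-r},\dots,\phi_n$ generate the unit ideal of $\mathbb Z[x]$ with probability at least $1-Ce^{-cr}-o(1)$.*

Condition on $J$ and place its nodes last. For each $t\ge n-r$, the natural map $\mathbb Z^t\to\mathbb Z^n/\Lambda_J$ is onto and intertwines $A_t$ with $A$. By the Cayley–Hamilton theorem, $\phi_t(A)$ annihilates $\mathbb Z^n/\Lambda_J$. On the event of Lemma 7, it follows that $\Lambda_J=\mathbb Z^n$.

W.h.p., the algorithm of Corollary 1 decides every pair in $J$. Let $A'$ be the adjacency matrix of any graph with the same encodings on $J$. The algorithm never errs on either graph, so $(A'^k)_{ij}=(A^k)_{ij}$ for all $i,j\in J$ and all $k$. Consequently, the assignment $A^ke_i\mapsto A'^ke_i$ preserves inner products. It extends to an orthogonal matrix $O$ with $OA=A'O$.

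We conclude by integrality, as in the walk-matrix method of Wang and Xu [WX06]. The matrix $O$ maps $\Lambda_J=\mathbb Z^n$ into $\mathbb Z^n$, so it is a signed permutation matrix. Since $A$ and $A'$ are nonnegative, the underlying permutation is an isomorphism. ∎

**Proof of Lemma 7.** By enlarging $C$, we may assume $r\ge500$. We bound the probability that some maximal ideal has $\nu_t\ge1$ for all $t\in[n-r,n]$.

*Ideals of norm $q<n^{3/20}$.* Choose $h$ with $(1-\epsilon)^h\le1/16$. Define an increasing function $V$ on the nonnegative integers by $V(0)=0$ and increments $\Delta_\nu=V(\nu)-V(\nu-1)$, where
$$\Delta_1=1,\qquad \Delta_{\nu+1}=\tfrac\epsilon2\Delta_\nu\ \text{ for }\nu\le h,\qquad \Delta_{\nu+1}=2\Delta_\nu\ \text{ for }\nu>h.$$
From a state $\nu\ge1$, (8) shows that the expected change of $V$ is at most $-\epsilon\Delta_\nu/2$. Also $V(\nu)\le C\Delta_\nu$ and $V(\nu)\le2^\nu$. Hence, for some constant $\vartheta<1$, the corank stays positive for $j$ further steps with probability at most $V(\nu)\vartheta^j$.

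By (T2), runs that were already under way at time $n-s$ contribute $o(1)$ in total. Every other run begins with a birth at time $n-j$ for some $j\ge r$. There are at most $q$ maximal ideals of norm $q$. Using also (9), these runs contribute at most
$$\sum_qq\sum_{j\ge r}\min\{\vartheta,3q^{-1/6}\}^j\le\sum_q3^{18}q^{-2}\sum_{j\ge r}\vartheta^{j-18}\le C\vartheta^r.$$

*Ideals of norm $q\ge n^{3/20}$.* Here (9) holds with $\rho=2n^{-1/20}$. Put $t_1=n-\lfloor s/2\rfloor$ and fix a prime $p_*\ge n^{3/20}$. At each time, at most $n$ ideals containing $p_*$ have positive corank. By (T2) and (9), w.h.p. those present at time $n-s$ reach corank zero before $t_1$. The probability that one born later survives 100 steps is at most $n^22^{100}\rho^{50}=o(1)$. So w.h.p., for all $t\in[t_1,n-100]$, the polynomials $\phi_t,\dots,\phi_{t+100}$ have no common factor modulo $p_*$, and hence none over $\mathbb Q$.

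When they have no common factor over $\mathbb Q$, let $\mathcal W_t$ be the set of maximal ideals containing all of them. This set is determined by $A_{t+100}$. Each of its members contains an irreducible factor $f$ of $\phi_t$, together with some $\phi_{t'}$ that $f$ does not divide. Its prime therefore divides their resultant, which is nonzero and at most $(2n)^{n\deg f}$ in absolute value. Each prime accounts for at most $n$ ideals, so $|\mathcal W_t|\le n^4$.

Suppose that an ideal of large norm has positive corank on $[n-r,n]$. Let $t\ge t_1$ be the least index such that its corank is positive on $[t,n]$. Then $t\le n-500$, and the ideal belongs to $\mathcal W_t$. If $t>t_1$, then $\nu_{t+100}\le101$, and survival for 400 further steps has conditional probability at most $2^{400}\rho^{150}=O(n^{-7})$. If $t=t_1$, then $\nu_{t+100}\le n^{0.6}$, and survival until time $n$ has conditional probability $n^{-\omega(1)}$. A union bound over $t$ and $\mathcal W_t$ gives $o(1)$. ∎

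## 4 Discussion

Our guarantees are asymptotic, and we have not given a rate for the failure probability. Several other questions remain open.

### 4.1 Shorter and less precise encodings

Theorem 2 places the length needed for exact recovery between order $\sqrt{n/\log n}$ and $n$. Our decoder needs the whole characteristic polynomial, and it needs the counts exactly. We do not know whether efficient inversion is possible from $o(n)$ walk lengths, or from leverage scores known to only $O(\log n)$ bits.

### 4.2 Other operators and sparse graphs

The proofs use the independence of each new column from the matrix it borders. This fails for the Laplacian and for the random-walk matrix, whose entries involve the degrees, so our results do not cover those encodings. Lemma 6 also needs a linear amount of entropy in each column, which excludes sparse graphs.

### 4.3 Efficient recovery from a few nodes

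The proof of Theorem 3 computes, in polynomial time, the Gram matrix of a generating set of $\mathbb Z^n$ and the action of $A$ on it. Recovering the graph from this description amounts to finding an orthonormal basis of a rotated integer lattice. It is open whether the known action of $A$ makes that problem tractable.

## References

[ABT03] R. Arratia, A. D. Barbour, S. Tavaré. *Logarithmic Combinatorial Structures*. EMS, 2003.

[AFKV24] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On a hierarchy of spectral invariants for graphs. STACS, 2024.

[BK20] L. Bary-Soroker, G. Kozma. Irreducible polynomials of bounded height. *Duke Math. J.*, 2020.

[Bol90] B. Bollobás. Almost every graph has reconstruction number three. *J. Graph Theory*, 1990.

[BWM+24] M. Black, Z. Wan, G. Mishne, A. Nayyeri, Y. Wang. Comparing graph transformers via positional encodings. ICML, 2024.

[CCR14] G. Caporossi, D. Cvetković, P. Rowlinson. Spectral reconstruction and isomorphism of graphs using variable neighbourhood search. *Bull. Acad. Serbe Sci. Arts*, 2014.

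[CMST21] S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis. DeepWalking backwards: from embeddings back to graphs. ICML, 2021.

[CRS97] D. Cvetković, P. Rowlinson, S. Simić. *Eigenspaces of Graphs*. Cambridge, 1997.

[CTV06] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.

[Cve88] D. Cvetković. Constructing trees with given eigenvalues and angles. *Linear Algebra Appl.*, 1988.

[Ebe22] S. Eberhard. The characteristic polynomial of a random matrix. *Combinatorica*, 2022.

[FJSS23] A. Ferber, V. Jain, A. Sah, M. Sawhney. Random symmetric matrices: rank distribution and irreducibility of the characteristic polynomial. *Math. Proc. Cambridge Philos. Soc.*, 2023.

[GM81] C. Godsil, B. McKay. Spectral conditions for the reconstructibility of a graph. *J. Combin. Theory B*, 1981.

[Hal77] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

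[IT26] M. Imbrišak, K. Tisanić. Graph reconstruction from random-walk co-visitation: geometric, empirical, and controlled networks. arXiv:2608.05385.

[Lan85] S. Landau. Factoring polynomials over algebraic number fields. *SIAM J. Comput.*, 1985.

[LGZ+26] Y. Liu, D. Guo, T. Zheng, S. M. Yiu, L. Ning, J. Wu. Nodes that share their early random-walk return probabilities. arXiv:2604.17324.

[LLL82] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.

[LRZ+23] D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. ICLR, 2023.

[LS22] F. Liu, J. Siemons. Unlocking the walk matrix of a graph. *J. Algebraic Combin.*, 2022.

[NW22] H. Nguyen, M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Invent. Math.*, 2022.

[Odl88] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.

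[OT16] S. O'Rourke, B. Touri. On a conjecture of Godsil concerning controllable random graphs. *SIAM J. Control Optim.*, 2016.

[PBA26] S. Peltonen, H. Ç. Bilgi, K. Atasu. Random probing for structural self-interactions in graph neural networks. arXiv:2610.18164.

[RGD+22] L. Rampášek et al. Recipe for a general, powerful, scalable graph transformer. NeurIPS, 2022.

[SR20] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. ICLR, 2020.

[Tut79] W. T. Tutte. All the king's horses. In *Graph Theory and Related Topics*, Academic Press, 1979.

[vDH03] E. van Dam, W. Haemers. Which graphs are determined by their spectrum? *Linear Algebra Appl.*, 2003.

[VW25] A. Van Werde. Cokernel statistics for walk matrices of directed and weighted random graphs. *Combin. Probab. Comput.*, 2025.

[WX06] W. Wang, C.-X. Xu. A sufficient condition for a family of graphs being determined by their generalized spectra. *European J. Combin.*, 2006.

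[YGYL21] J. You, J. Gomes-Selman, R. Ying, J. Leskovec. Identity-aware graph neural networks. AAAI, 2021.
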